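# The Number of Simulation Steps Needed for Maximum Likelihood Estimation with Incomplete Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many simulations from the conditional distribution of the complete data are needed, in the worst case, to compute a $d$-dimensional maximum likelihood estimate (MLE) to its statistical precision. The observations may be dependent, and the missing data mechanism is accessible only through simulation. The log-likelihood divided by the sample size $n$ is assumed uniformly strongly concave, with a bounded Lipschitz Hessian. For large $n$ and $2\le d\le\sqrt n$, the answer is of exact order
$$\min\{\log n,\ d\log\log n/\log d\}.$$
For fixed $d\ge2$, the coefficient of $\log\log n$ lies between $1/\log\tau_{d-1}$ and $1/\log\tau_d$, where $\tau_d>1$ solves $t^{d+1}=t^d+1$. Under the corresponding assumptions, $\tau_d$ is exactly the best order of convergence per evaluation for solving $d$ nonlinear equations, and for accelerating the EM algorithm from its iteration map alone. The lower bounds allow arbitrary memory, randomization and choice of design points.

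**AMS subject classification:** Primary 62L20; secondary 62F10, 65H10, 68Q17.

**Keywords:** EM acceleration, Incomplete data, Lower bounds, Order of convergence, Secant method, Stochastic approximation.

## 1 Introduction.

When the E-step of the EM algorithm (Dempster *et al.*, 1977) is intractable, the MLE is commonly computed by simulating the missing data. Examples are the Monte Carlo EM (MCEM) algorithm of Wei and Tanner (1990) and the stochastic approximation (SA) algorithms of Gu and Li (1998) and Delyon *et al.* (1999). Gu and Li proposed comparing such algorithms by the number of simulation steps needed to reach precision $n^{-1/2}$. They obtained $O(n)$ for SA, and $O(n\log n)$ for MCEM and Monte Carlo Newton-Raphson (MCNR).

These counts are conservative when the information grows like $n$. A bounded number of imputations then suffices from a start that is already root-$n$ accurate (compare Wang and Robins, 1998), and the real cost is that of getting there. Recent work gives finite-time guarantees for particular algorithms (Gruffaz *et al.*, 2024; Caprio *et al.*, 2025). Here we ask how many steps the best possible algorithm needs.

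The question leads to an old problem of numerical analysis: how fast can $d$ equations be solved from function values? The secant method of Wolfe (1959) has order $\tau_d$ when its iterates stay in general position (Ortega and Rheinboldt, 1970). Brent (1972, 1973) studied how far such methods can be improved. The closest optimality results known to us are of three kinds.

- Brent, Winograd and Wolfe (1973) and Novak, Ritter and Woźniakowski (1995) treat one equation. The latter use a Gaussian prior, as we shall.
- Woźniakowski (1974) and Jankowska (1979) treat systems, with restrictions on the form of the iteration or the position of its points.
- Nemirovsky and Yudin (1983) and Braverman *et al.* (2020) treat quadratic objectives, where the number of queries is at most of the order of the dimension.

We prove that $\tau_d$ is optimal among all algorithms, for maps with bounded second derivatives. If the map is a gradient, and the objective is observed as well, the order is at most $\tau_{d-1}$. Thus the symmetry of the Hessian is worth at most one dimension. We then realize the hard functions in a measurement error model and determine the order of the number of simulations, jointly in $n$ and $d$.

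Section 2 sets up the problem and Section 3 gives the algorithm. The lower bounds and the main theorem are in Section 4. Section 5 treats EM acceleration and componentwise updating, and Section 6 discusses what remains open. Proofs are in the appendix.

## 2 SA and General Simulation Algorithms

Let $f(x|\psi)$, $\psi\in\mathbb R^d$, be the complete data density. The observation $y$ comes from $x$ through a random mapping that does not involve $\psi$. Write $p(x|y,\psi)$ for the conditional density, $l(\psi)$ for the observed log-likelihood and $\psi_0$ for the MLE. For $X\sim p(\cdot|y,\psi)$, put
$$Z(\psi)=-\frac1n\nabla\log f(X|\psi),\qquad M(\psi)=-\frac1n\nabla l(\psi).$$
Fisher's identity gives the regression model of Robbins and Monro (1951),
$$Z(\psi)=M(\psi)+\epsilon,\qquad E\,\epsilon=0. \tag{1}$$

Fix $\lambda\in(0,1)$, $c\in(0,1]$ and an integer $s\ge2$. The letters $C,c_1,n_0$ denote positive constants that depend only on these and may change from line to line. Norms are Euclidean norms and the associated operator norms.

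Let $\mathcal M_d$ be the class of $C^s$ maps $M:\mathbb R^d\to\mathbb R^d$ such that
$$\|M'(\psi)-I\|\le\lambda,\qquad \|M^{(j)}(\psi)\|\le1\quad(2\le j\le s)$$
for all $\psi$, and whose unique root satisfies $|\psi_0|\le1$. These maps need not be gradients. For incomplete data problems we assume the following.

**Assumption 1.** The map $-\nabla l/n$ belongs to $\mathcal M_d$.

**Assumption 2.** Equation (1) holds, and $\mathrm{Cov}(\epsilon)\preceq I/n$ at every $\psi$.

The case $s=2$ corresponds to Gu and Li's Lipschitz condition on the Hessian. We have made their curvature condition global. If the complete data information is $nI$, then $\lambda$ bounds the fraction of missing information.

A *simulation algorithm* knows $n$, $d$, $f$ and $y$. At each step it chooses a parameter value $\psi$ and receives a fresh complete data set from $p(\cdot|y,\psi)$. It has no other access to the mapping $x\to y$. It may randomize, retain every draw and perform any computation. MCEM, MCNR and SA are all of this form.

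Let $N(n,d)$ be the least number of steps with which a simulation algorithm can guarantee
$$\Pr\{|\hat\psi-\psi_0|\le c\sqrt{d/n}\}\ge3/4 \tag{2}$$
in every problem satisfying Assumptions 1 and 2.

For $w\ge1$, let $\tau_{w,s}>1$ solve $t^w(t-1)=s-1$, so that $\tau_w=\tau_{w,2}$. Taking logarithms shows that $\log\tau_{w,s}\sim(\log w)/w$ as $w\to\infty$.

## 3 A Secant Stochastic Approximation Procedure

Put $\sigma=\sqrt{d/n}$. The simplest procedure uses a constant gain:
$$\psi_{k+1}=\psi_k-\gamma Z(\psi_k),\qquad \gamma=(1-\lambda)c^2/32. \tag{3}$$
To go faster, we estimate the gain matrix from the last $d+1$ responses. Let $\Gamma=100d/(1-\lambda)$ and $R_k=8^{-F_k}/\Gamma$, where
$$F_k=k\quad(1\le k\le d+1),\qquad F_{k+1}=F_k+F_{k-d}\quad(k\ge d+1).$$
Let $K_0=\lceil d+2+\log\log n/\log\tau_d\rceil$ and $\bar\epsilon=4\sigma\sqrt{K_0}$. Write $e_1,e_2,\dots$ for the coordinate vectors, repeated with period $d$.

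**The Secant SA Algorithm:**

a) Run (3) from $0$ to accuracy $R_{d+1}/(8d)$. Set $\hat\psi_1,\dots,\hat\psi_{d+1}$ equal to the result.

b) At iteration $k$, observe $Z_k=Z(z_k)$ at $z_k=\hat\psi_k+R_ke_k$. For $k\ge d+1$, define $B_k$ and the next estimate by
$$B_k(z_j-z_k)=Z_j-Z_k\quad(k-d\le j<k),\qquad \hat\psi_{k+1}=z_k-B_k^{-1}Z_k .$$
Stop as soon as $R_{k+1}<\Gamma\bar\epsilon$.

c) Run (3) from the last estimate to accuracy $c\sigma$.

The lengths of a) and c) are fixed in advance, as described in the proof. If $R_{d+1}<\Gamma\bar\epsilon$, use (3) alone. If a required matrix is singular, return any value.

**Remark 1.** Step b) is Wolfe's method, with a displacement that keeps the points in general position at no extra evaluations. For an earlier stabilization see Gragg and Stewart (1976).

**Theorem 1** *Let $M\in\mathcal M_d$, $n\ge n_0$ and $d\le\sqrt n$. Suppose that, given the past, the errors in (1) have mean zero and $E|\epsilon|^2\le d/n$. Then (3) achieves (2) in $C\log n$ steps, and the secant SA algorithm achieves (2) in at most*
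$$\frac{\log\log n}{\log\tau_d}+C(d+\log\log\log n)$$
*steps. Without noise, and with $\bar\epsilon=0$, its error after $k\ge Cd$ evaluations is at most $\exp(-\tau_d^{\,k-Cd})$.*

## 4 On the Least Number of Simulations

### 4.1 Exact evaluations

We first remove the noise. An algorithm now chooses points adaptively, possibly at random, and reports an estimate $\tilde\psi_k$ after each number $k$ of evaluations.

**Theorem 2** *Consider either of the following settings.*

*(i) An evaluation at $z$ returns $M(z)$. Put $w=d$.*

*(ii) We have $d\ge2$, it is known that $M=\nabla\varphi$, and an evaluation returns both $\varphi(z)$ and $M(z)$. Put $w=d-1$.*

*For every algorithm there is an $M\in\mathcal M_d$, a gradient in case (ii), such that with probability at least $9/10$,*
$$|\tilde\psi_k-\psi_0|\ge\exp(-Cd^4\tau_{w,s}^{\,k})\qquad\text{for all }k\ge0 .$$

**Remark 2.** Take $s=2$ and fix $d$. By Theorems 1 and 2, the best order of convergence in setting (i) is exactly $\tau_d$. Also, the least number of observations that guarantees (2) in the general Robbins-Monro problem of Theorem 1 is $(1+o(1))\log\log n/\log\tau_d$.

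**Remark 3.** Setting (ii) covers every quasi-Newton or conjugate gradient method, with line search evaluations counted. The hard function does not depend on $k$.

### 4.2 Simulation from the conditional distribution

A simulated data set can contain more information than one value of the score. In the worst case this does not help.

**Theorem 3** *For $n\ge n_0$ and $2\le d\le\sqrt n$,*
$$c_1\min\Big\{\log n,\frac{d\log\log n}{\log d}\Big\}\le N(n,d)\le C\min\Big\{\log n,\frac{d\log\log n}{\log d}\Big\}.$$
*For each fixed $d\ge1$, with $w=\max(d-1,1)$,*
$$\frac1{\log\tau_{w,s}}\le\liminf_{n\to\infty}\frac{N(n,d)}{\log\log n}\le\limsup_{n\to\infty}\frac{N(n,d)}{\log\log n}\le\frac1{\log\tau_d}. \tag{4}$$
*The lower bounds hold already for the model*
$$X_1,\dots,X_n\ \text{i.i.d. }N(\psi,I),\qquad Y_i=X_i+e, \tag{5}$$
*where the shared measurement error $e$ has a log-concave density unknown to the algorithm.*

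Thus the constant gain procedure (3) is optimal up to a constant factor when $d\ge\log n$. For every fixed $s$, both ends of (4) are asymptotic to $d/\log d$ as $d\to\infty$.

Table 4.1. The bounds in (4) for $s=2$, rounded to two decimals.

| $d$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Lower | 2.08 | 2.08 | 2.62 | 3.56 | 5.55 |
| Upper | 2.08 | 2.62 | 3.10 | 3.99 | 5.91 |

## 5 Application to EM Acceleration and Componentwise Updating.

In this section $s=2$.

### 5.1 Acceleration of the EM algorithm.

Several accelerators build their steps from the EM map $\Theta$ alone, apart from safeguards (Varadhan and Roland, 2008; Henderson and Varadhan, 2019). We can identify the limit of this approach.

**Corollary 1** *Consider EM maps $\Theta$ for which $\psi-\Theta(\psi)$ belongs to $\mathcal M_d$. Among procedures whose only access to the model is evaluation of $\Theta$, the best order of convergence per EM step is exactly $\tau_d$. The lower bound holds within nonlinear regression models with normal random effects.*

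### 5.2 One component at a time.

Gu and Li (1998, Section 6) suggest a variant, resembling the Gibbs sampler, in which each step uses one component of the score. We consider its noiseless version for general $M$.

**Theorem 4** *Let $d\ge8$, and suppose that an evaluation returns one chosen component $M_i(z)$. There are constants $C_d$ and $\omega_d$, with*
$$\log\omega_d=(2+o(1))\frac{\log d}{d^2}\qquad(d\to\infty),$$
*such that for every algorithm some $M\in\mathcal M_d$ gives $|\tilde\psi_k-\psi_0|\ge\exp(-C_d\,\omega_d^k)$ for all $k$, with probability at least $9/10$.*

For maps with a Lipschitz Jacobian that is nonsingular at the root, Brent (1973) gives locally convergent methods of order at least $j+1$ that use $d(d+2j+1)/2$ component evaluations per iteration. With $j=\lceil d/\log d\rceil$, they attain a logarithmic order per evaluation of $(2+o(1))\log d/d^2$. So his methods are asymptotically optimal, including the constant 2.

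## 6 Discussion

The bounds of Theorem 3 are worst case bounds, and the hard model has dependent observations. With independent observations, the separate terms of a simulated score carry information about the Hessian, and our lower bounds do not apply to that subclass. They also do not apply to algorithms that exploit an analytic form of the missing data mechanism.

We have not determined the exact coefficient in (4) for $d\ge2$, nor the exact order in Theorem 2 for $s\ge3$. The dependence of $N(n,d)$ on $\lambda$ as $\lambda\to1$ is also left open.

## Appendix: Proofs

### A. Proof of Theorem 1

The map $\psi-\gamma M(\psi)$ is a contraction with factor $1-\gamma(1-\lambda)$. Hence $k$ steps of (3), from an initial error at most $R$, leave a mean square error of at most
$$(1-\gamma(1-\lambda))^kR^2+c^2\sigma^2/32 .$$
So for any $t\ge c\sigma$,
$$C(1+\log^+(R/t))\ \text{ steps give error at most } t \text{ with probability at least } 15/16. \tag{6}$$
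This proves the first assertion. If $R_{d+1}<\Gamma\bar\epsilon$, then $\log(1/\sigma)\le C(d+\log K_0)$, and (6) proves the second as well. Otherwise step a) costs $Cd$ evaluations.

By induction, $F_k\ge\tau_d^{k-d-1}$, so step b) takes at most $K_0$ evaluations. With probability at least $15/16$, all its noise terms have norm at most $\bar\epsilon$. On this event, and on success of a), we show inductively that $|\hat\psi_j-\psi_0|\le R_j/(8d)$ for every iteration $j$ that is carried out.

Suppose this holds for $j\le k$, where $k\ge d+1$. Then $|z_j-\psi_0|\le9R_j/8$. Since $R_{j+1}\le R_j/8$, the matrix with columns $(z_j-z_k)/R_j$, $k-d\le j<k$, is within Frobenius distance $1/2$ of a permutation matrix. Taylor's formula gives
$$\|B_k-M'(z_k)\|\le2\sum_{j=k-d}^{k-1}\Big(R_j+\frac{2\bar\epsilon}{R_j}\Big)\le3R_{k-d}+\frac{5\bar\epsilon}{R_{k-1}}\le\frac1\Gamma .$$
Thus $\|B_k^{-1}\|\le2/(1-\lambda)$. Moreover,
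$$B_k(\hat\psi_{k+1}-\psi_0)=\{B_k-M'(z_k)\}(z_k-\psi_0)+\{M'(z_k)(z_k-\psi_0)-M(z_k)\}-\epsilon_k$$
has norm at most $4R_kR_{k-d}+2\bar\epsilon=4R_{k+1}/\Gamma+2\bar\epsilon$.

If $R_{k+1}\ge\Gamma\bar\epsilon$, this completes the induction step. Otherwise the final error is at most $12\bar\epsilon/(1-\lambda)$, and by (6) step c) costs $C\log K_0$ evaluations. The total failure probability is at most $3/16$. Without noise, the induction continues indefinitely and gives the last assertion. ∎

### B. A random regression function

Let $\Lambda\ge d\log(2d)$, and let $C_0$ be a sufficiently large constant depending on $\lambda$ and $s$. For $k\ge0$ put
$$\eta_k=e^{-C_0\Lambda(k+1)},\qquad T_k=\eta_k^{-1/4},\qquad \beta=\sum_{k\ge0}\eta_k^{1/2}.$$
Every factor of the form $(Cd)^{Cd}$ below is then at most $T_k$.

Take radii $R_k\le1/2$ with $\log(1/R_k)\le T_k$. They are chosen in each application and are unrelated to those of Section 3. Let $\mathcal G_k$ be the set of points of the grid of mesh $R_k/(10d)$ in the unit ball. Fix a smooth radial function $\chi$ that equals 1 on $|x|\le1/4$ and 0 on $|x|\ge1/2$.

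In setting (i), let $p$ range over the monomial basis of affine vector fields, and put
$$P_\xi(x)=\sum_k\sum_{g\in\mathcal G_k}\sum_p\xi_{kgp}\,\eta_kR_k^s\,(\chi p)\Big(\frac{x-g}{R_k}\Big).$$
In setting (ii), let $p$ range over the scalar monomials of degree at most 2, replace $R_k^s$ by $R_k^{s+1}$, and let $P_\xi$ be the gradient of the sum.

Set $M(x)=Ax+P_\xi(x)$, with independent standard normal coefficients $\xi_{kgp}$. Here $A=(1-\lambda/2)I$. In setting (i) we also allow any $A$ within $\lambda/100$ of this matrix. In setting (ii), $\varphi$ is $x'Ax/2$ plus the scalar sum.

Write $\|\xi\|_*=\max_{j\le s}\sup_x\|P_\xi^{(j)}(x)\|$. At most $(11d)^d(d+1)^2$ terms of stage $k$ are nonzero at any point. So stage $k$ contributes at most $\eta_k^{3/4}\max_{g,p}|\xi_{kgp}|$ to $\|\xi\|_*$. It has at most $\exp\{Cd(T_k+\log 2d)\}$ coefficients. A union bound over the events $|\xi_{kgp}|>T_k$ gives
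$$\Pr\{\|\xi\|_*>\beta\}\le1/20. \tag{7}$$
Whenever $\|\xi\|_*\le3\beta$, we have $M\in\mathcal M_d$, $|\psi_0|\le1/10$ and $\|(M')^{-1}-A^{-1}\|\le1/(8\sqrt d)$.

Condition on the algorithm's random numbers and on finitely many answers. Call a coefficient vector $u$ *invisible* if adding it to $\xi$ changes none of these answers. The answers are successively chosen linear functionals of $\xi$. So the component of $\xi$ along an invisible direction is still standard normal and independent of the rest. Splitting that component into two independent normal parts, for invisible $u$ with $|u|\le1$ we can write
$$\xi=\xi'+tu,\qquad t\sim N(0,1)\ \text{ independent of }\xi'. \tag{8}$$

**Lemma 1** *Under this conditioning, fix a stage $k$, a Borel subset $\Omega$ of the ball of radius $1/10$, a point $z$ and a unit vector $v$. Fix $r\le1$ with $\log(1/r)\le T_k$, and $0<b\le\eta_k^2r$. Suppose that for each $a\in\Omega$ there is an invisible $u$, supported on stage $k$, with $|u|\le1$ and*
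$$|P_u(x)|\le2b,\qquad v'A^{-1}P_u(x)\ge\frac b{2\sqrt d}\qquad\text{for }|x-a|\le r/10. \tag{9}$$
*Then*
$$\Pr\{\|\xi\|_*\le\beta,\ \psi_0\in\Omega,\ |v'(\psi_0-z)|<\eta_kb\}\le\eta_k^{1/2}.$$

*Proof.* Partition space into cubes of diameter $r/100$. In each cube $Q$ meeting $\Omega$, choose $a_Q\in Q\cap\Omega$ and use the decomposition (8) for its vector $u$. Let $x(h)$ be the root corresponding to $\xi'+hu$. Let $\mathcal E_Q$ be the event, determined by $\xi'$, that
$$\|\xi'\|_*\le2\beta\quad\text{and}\quad |x(h)-a_Q|\le r/50\ \text{ for all }|h|\le T_k .$$

We have $T_k\|u\|_*\le\beta$ and $\dot x=-(M')^{-1}P_u(x)$. The speed is at most $5b$ in the ball in (9), and $10T_kb\le r/100$. Therefore $\mathcal E_Q$ holds whenever $\|\xi\|_*\le\beta$, $\psi_0\in Q$ and $|t|\le T_k$.

On $\mathcal E_Q$, the derivative of $v'x(h)$ is at most $-b/(4\sqrt d)$. So the values $|h|\le T_k$ with $|v'(x(h)-z)|<\eta_kb$ form an interval of length at most $8\sqrt d\,\eta_k$. The cube $Q$ thus contributes at most
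$$4\sqrt d\,\eta_k\Pr(\mathcal E_Q)+2e^{-T_k^2/2}.$$
There are at most $(C\sqrt d/r)^d$ cubes, so the second terms sum to at most $\eta_k$. By independence,
$$\Pr(\mathcal E_Q)\le2\Pr(\mathcal E_Q,\ |t|\le T_k)\le2\Pr\{\|\xi\|_*\le3\beta,\ |\psi_0-a_Q|\le r/50\}.$$
Any point is within $r/50$ of at most $(C\sqrt d)^d$ of the points $a_Q$. Hence $\sum_Q\Pr(\mathcal E_Q)\le2(C\sqrt d)^d$, and the lemma follows. ∎

### C. Proof of Theorem 2

Write $\tau=\tau_{w,s}$. Put $r_j=1/2$ for $j\le0$, and for $k\ge0$ put
$$R_k=r_{k-w},\qquad b_k=\eta_k^2r_kR_k^{s-1},\qquad r_{k+1}=\eta_kb_k .$$
The numbers $x_k=\log(1/r_k)$ satisfy
$$x_{k+1}=x_k+(s-1)x_{k-w}+3C_0\Lambda(k+1).$$
Now $\tau^{-1}+(s-1)\tau^{-w-1}=1$ and $1+1/(3w)\le\tau\le s$. Induction gives
$$x_k\tau^{-k}\le\tau^w+3C_0\Lambda\sum_{j\ge1}j\tau^{-j}\le CC_0\Lambda d^2. \tag{10}$$
In particular $x_k\le T_k$ for large $C_0$, as Part B requires.

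Let $z_1,z_2,\dots$ be the design points, and put $z_j=e_1$ for $j\le0$. Let $\mathcal H_k$ be the affine hull of $z_{k-w+1},\dots,z_k$, and let
$$\Omega_k=\{a:\ |a|\le1/10,\ \ \mathrm{dist}(a,\mathcal H_j)\ge r_j\ \text{ for all }j\le k\}.$$
If $\|\xi\|_*\le\beta$, then $\psi_0\in\Omega_0$.

Condition on the first $k$ answers. This fixes $z_{k+1}$ and $\tilde\psi_k$. Let $v$ be a unit normal to a hyperplane through the $d$ points $z_{k-d+2},\dots,z_{k+1}$. We verify the hypothesis of Lemma 1 with $\Omega_k$, $r_k$ and $b_k$.

Fix $a\in\Omega_k$. Choose $g\in\mathcal G_k$ within $R_k/20$ of $a$, and put $\chi_a(x)=\chi((x-g)/R_k)$. This function equals 1 for $|x-a|\le r_k/10$. It vanishes near every $z_j$ with $j\le k-w$, because $|z_j-a|\ge r_j\ge R_k$. The remaining design points lie in $\mathcal H_k$. Let $o$ be the projection of $a$ on $\mathcal H_k$, and put $\delta=a-o$, so that $|\delta|\ge r_k$.

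*Setting (i).* Take
$$P_u(x)=b_k\,\chi_a(x)\Big(1+\frac{\delta'(x-a)}{|\delta|^2}\Big)v. \tag{11}$$
This vanishes on $\mathcal H_k$. In the variable $(x-g)/R_k$, the affine factor has coefficients at most $CR_k/r_k$.

*Setting (ii).* Take $P_u=\nabla(b_k\chi_aq)$, with $q$ chosen as follows.

If $|\delta|>R_k$, the support of $\chi_a$ misses $\mathcal H_k$, and we take $q(x)=v'(x-a)$.

Otherwise, note that our hyperplane contains $\mathcal H_k$, since $w=d-1$. So both $v$ and $\delta$ are normal to $\mathcal H_k$. There is a symmetric isometry of their span taking $\delta/|\delta|$ to $v$, namely a reflection or the identity. Extend it by zero and divide by $|\delta|$, to get a symmetric matrix $S$ with $S\delta=v$ and $\|S\|\le1/r_k$. Put
$$q(x)=\tfrac12(x-o)'S(x-o).$$
Then $q$ and $\nabla q$ vanish on $\mathcal H_k$, and $\nabla q(x)=v+S(x-a)$.

In both cases, the coefficients of $q$ in the variable $(x-g)/R_k$ are at most $CR_k^2/r_k$.

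In either setting, then, $u$ is invisible and has at most $(d+1)^2$ nonzero entries, each of size at most $C\eta_k$. So $|u|\le1$. Also $|P_u(x)-b_kv|\le b_k/10$ for $|x-a|\le r_k/10$, which gives (9).

Apply Lemma 1 with $z=z_{k+1}$ and with $z=\tilde\psi_k$. Our hyperplane contains $\mathcal H_{k+1}$. So outside an event of probability $2\eta_k^{1/2}$, the conditions $\|\xi\|_*\le\beta$ and $\psi_0\in\Omega_k$ imply $\psi_0\in\Omega_{k+1}$ and $|\tilde\psi_k-\psi_0|\ge r_{k+1}$.

Sum over $k$ and use (7) and (10). With probability at least $9/10$,
$$\|\xi\|_*\le\beta\quad\text{and}\quad|\tilde\psi_k-\psi_0|\ge\exp(-C\Lambda d^2\tau^k)\ \text{ for all }k. \tag{12}$$
By averaging, (12) holds with this probability for some fixed $\xi$. Take $\Lambda=d\log(2d)$. ∎

### D. Proof of Theorem 3

The upper bounds follow from Theorem 1. Use (3) when $d>\log n$, and the secant algorithm otherwise.

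For the lower bounds, use model (5) with $\bar y=0$. Let $V$ be a function such that $U(x)=V(x)-|x|^2/2$ is strongly convex, and give $e$ a density proportional to $\exp\{-nU(-e)\}$. A draw of the complete data is then equivalent to a draw of $\bar X$ from the density proportional to
$$\exp\{-n(V(x)-\psi'x)\}. \tag{13}$$
Write $m(\psi)$ for its mean. The complete data score is $n(\bar X-\psi)$, so
$$-\nabla l/n=\psi-m(\psi),\qquad m'(\psi)=n\,\mathrm{Cov}(\bar X).$$

We use two standard facts about a density $e^{-G}$ with $G''\succeq\alpha I$. Its covariance is at most $I/\alpha$. Its $j$th absolute moment about its mode is at most $(C_jd/\alpha)^{j/2}$.

Suppose now that an algorithm achieves (2) in $K\ge1$ steps.

**Step 1: realizing the hard functions.** Take $M=\nabla\varphi$ from Part C, with $\Lambda=d\log(2d)+\log K$ and $\|\xi\|_*\le\beta$. For $d=1$, use setting (i) and let $\varphi$ be an antiderivative.

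Let $V$ be the convex conjugate of $|\psi|^2/2-\varphi(\psi)$. Then $\nabla V$ is the inverse of the map
$$\psi\mapsto x_\psi=\psi-M(\psi),$$
and $x_\psi$ is the mode of (13). Differentiating the inverse gives
$$\|V''-(2/\lambda)I\|\le C\beta,\qquad \|V^{(j)}\|\le C\beta\quad(3\le j\le s+1).$$
So $U$ is strongly convex, $\|m'\|\le\lambda$, and Assumption 2 holds. Also $|m(\psi)-x_\psi|\le C\sigma$. Hence the MLE is within $C\sigma$ of the root of $M$, and lies in the unit ball for $n\ge n_0$.

It remains to bound the higher derivatives of $m$. The variable $\zeta=\sqrt n(\bar X-x_\psi)$ has density proportional to $e^{-G_\psi}$, where
$$G_\psi(\zeta)=\int_0^1(1-t)\,\zeta'V''\Big(x_\psi+\frac{t\zeta}{\sqrt n}\Big)\zeta\,dt=\sqrt n\int_0^1\zeta'\Big\{\nabla V\Big(x_\psi+\frac{t\zeta}{\sqrt n}\Big)-\psi\Big\}dt .$$
By the first form, the $\psi$-derivatives of $G_\psi$ of orders $1,\dots,s-1$ are at most $C\beta|\zeta|^2$. By the second, the derivative of order $s$ is at most $C\beta\sqrt n|\zeta|$.

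A derivative of $E\zeta$ of order $1\le j\le s$ is a bounded number of products of moments. Each product involves at least one derivative of $G_\psi$, and involves the derivative of order $s$ at most once. It is therefore at most $C\beta d^C\sqrt n$. Since $m=x_\psi+n^{-1/2}E\zeta$, we get $\|m^{(j)}\|\le C\beta d^C\le1$ for $2\le j\le s$. So Assumption 1 holds.

**Step 2: a draw reveals little beyond $M(\psi)$.** We have $|\nabla G_\psi(\zeta)-2\zeta/\lambda|\le C\beta|\zeta|$. By the Gaussian logarithmic Sobolev inequality, the relative entropy of $\zeta$ with respect to $N(0,\lambda I/2)$ is at most $C\beta^2d$.

By Pinsker's inequality, replacing each draw of $\bar X$ by
$$\psi-M(\psi)+N\big(0,\lambda I/(2n)\big)$$
changes the law of the whole run by at most $CK\beta\sqrt d\le1/20$ in total variation.

The modified algorithm uses $K$ evaluations of $M$. For every $\xi$ with $\|\xi\|_*\le\beta$, it finds the root to within $C\sigma\le Cn^{-1/4}$ with probability at least $7/10$. Comparison with (12) gives
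$$\{d\log(2d)+\log K\}\,d^2\,\tau_{w,s}^K\ge c_1\log n. \tag{14}$$
This proves the lower bound in (4).

Suppose that $d\ge2$ and $\log n\ge d^{16}$. By (14), either $K\ge(\log n)^{1/4}$ or $\tau_{w,s}^K\ge c_1(\log n)^{1/2}$. In both cases $K\ge c_1d\log\log n/\log d$.

**Step 3: large dimension.** If $\log n<d^{16}$, then $d$ is large when $n\ge n_0$, and it suffices to prove $K\ge c_1\min(d,\log n)$. Assume $K\le d/8$. We use the familiar fact that the unqueried block of a Gaussian matrix remains fresh; compare Braverman *et al.* (2020).

Put $\mu=\sqrt{\lambda/2}$, $\nu=\mu/10$ and $S=\mu I+W$. Here $W$ is from the Gaussian orthogonal ensemble, with off-diagonal variance $\nu^2/d$. Outside an event of probability $e^{-c_1d}$, we have $\|W\|\le3\nu$, and we work on that event. Let
$$b=e_1/20,\qquad a=(I+S)b,\qquad V(x)=\tfrac12(x-a)'S^{-2}(x-a).$$
Assumptions 1 and 2 hold, with $\psi_0=(I-S)^{-1}b$ and $1/20\le|\psi_0|\le1$. A draw from (13) can be written
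$$b+S\big(S\psi+b+N(0,I/n)\big),$$
so it costs two products with $W$.

Count the final estimate as one more queried vector. We may assume that the $2K+1$ queried vectors are orthonormal. Let $x_k$ be the projection of $\psi_0$ on the orthogonal complement of the first $k$ of them. The error is at least $|x_{2K+1}|$.

Given the first $k$ products, the compression $W_k$ of $W$ to this complement has its original Gaussian law. Eliminating the other coordinates from $(I-S)\psi_0=b$ gives
$$(J-W_k)x_k=g,$$
where $J$ and $g$ are known. Since $J-W_k$ is a Schur complement of $I-S$, its norm is at most 1.

Let $v$ be the next queried vector, and write $x_k=\alpha v+x_{k+1}$. If $|x_{k+1}|<\nu|x_k|/4$, then $|\alpha|\ge|x_k|/2$. It follows that $W_kv$ is within $\nu/2$ of the span of $Jv$, $g$ and $v$. But its component orthogonal to that span has at least $d/2$ independent $N(0,\nu^2/d)$ coordinates. So this has probability at most $e^{-c_1d}$.

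With probability at least $9/10$, therefore, the problem is admissible and the error is at least $(\nu/4)^{2K+1}/20$. Together with (2), this forces $K\ge c_1\log n$. ∎

### E. Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, use setting (i) with $A$ diagonal and having distinct entries. Take $\Lambda$ large enough, depending on $d$. Put $\Theta(\psi)=\psi-M(\psi)$ and $L=\Theta'(\psi_0)$. Then $L$ has distinct real eigenvalues $\lambda_i\in(0,1)$. By (12), it suffices to show that $\Theta$ is an EM map.

We use the classical linearization of a contraction (see Sternberg, 1957). The derivative $\Theta'$ is everywhere within $\lambda/50$ of $\lambda I/2$. So $\Theta$ is a diffeomorphism with Lipschitz constant $q=0.52\lambda$, and $q^2\|L^{-1}\|<1$.

Consider the maps $L^{-k}(\Theta^k-\psi_0)$. Their successive derivatives differ by at most $\|L^{-1}\|^{k+1}q^{2k}|\psi-\psi_0|$. Hence they converge locally in $C^1$ to a map $\Phi$ with
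$$\Phi\circ\Theta=L\Phi,\qquad\Phi(\psi_0)=0,\qquad\Phi'(\psi_0)=I.$$
The identity $\Phi=L^{-k}\Phi\circ\Theta^k$ extends local invertibility to a diffeomorphism of $\mathbb R^d$. After composing $\Phi$ with a linear map, we may take $L=\mathrm{diag}(\lambda_i)$.

Now take independent random effects and observations
$$u_i\sim N(\Phi_i(\psi),1-\lambda_i),\qquad y_i\,|\,u_i\sim N(u_i,\lambda_i),$$
and observe $y=0$. The E-step gives $E(u\,|\,y,\psi)=L\Phi(\psi)$. The M-step returns $\Phi^{-1}(L\Phi(\psi))=\Theta(\psi)$, and the MLE is $\psi_0$. ∎

### F. Proof of Theorem 4

Put $\alpha=1/\log d$, and divide the evaluations into epochs of length $m=\lfloor(1-\alpha)d^2/2\rfloor$. Use Part B in setting (i), with $A=(1-\lambda/2)I$, $\Lambda=d\log(2d)$ and stage $k$ serving epoch $k$. The radii are
$$R_0=1/2,\qquad\rho_k=\eta_k^3R_k,\qquad R_{k+1}=\rho_k^{\,2+2d/\alpha}.$$
Then $\log(1/R_k)\le7C_0\Lambda(4d/\alpha)^k$. So $\log(1/r)\le T_k$ for every $r=\rho_k^h$ with $h\le d^2$.

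Suppose that all points from earlier epochs are at distance at least $R_k$ from $\psi_0$. In epoch $k$, let $\mathcal H_i$ be the affine hull of the points at which component $i$ has so far been evaluated. We maintain levels $h_i$, initially 1, such that
$$\mathrm{dist}(\psi_0,\mathcal H_i)\ge\rho_k^{h_i}\qquad(1\le i\le d). \tag{15}$$
At the $t$th evaluation of component $i$ in the epoch, replace $h_i$ by one plus the $t$th smallest current level. If $t>d$, replace it by $\infty$. Levels never decrease, and finite levels are at most $m+1\le d^2$.

To maintain (15), suppose the new level is finite. The new hull has dimension at most $t-1$. So it has a unit normal $v$ supported on the $t$ coordinates of smallest level. After a change of sign, $v_j\ge d^{-1/2}$ for one such coordinate $j$.

Use the perturbation (11), with the old hull $\mathcal H_j$, with $e_j$ in place of $v$, and with $r=\rho_k^{h_j}$ and $b=\eta_k^2rR_k$. If that hull is empty, take the affine factor to be 1. This perturbation is invisible and satisfies (9). Apply Lemma 1, taking for $\Omega$ the points that satisfy all previous distance bounds. It maintains (15) outside an event of probability $\eta_k^{1/2}$.

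Apply the lemma also with $v=e_j$, where $j$ has the smallest level. With the same exceptional probability, each new design point or estimate is at distance at least $\rho_k^{1+\min_ih_i}$ from $\psi_0$.

We claim that $\min_ih_i\le1+2d/\alpha$ throughout the epoch. Order the components by their total numbers of evaluations in it. For some $j$, the $j$th smallest number is at most $t_0=\lfloor(1-\alpha/2)j\rfloor$, since otherwise the total would exceed $m$. If $t_0=0$, the claim is immediate.

Otherwise, consider these $j$ components, and let $h^*$ be the $t_0$th smallest of their levels. All their levels remain at most $h^*+1$. When $h^*$ rises to a new value, at least $j-t_0+1\ge\alpha j/2$ of these components have that value, each assigned by a separate evaluation. There are at most $jt_0$ such evaluations. So $h^*\le1+2t_0/\alpha$, which proves the claim.

Thus all design points and estimates of epoch $k$ are at distance at least $R_{k+1}$ from $\psi_0$. The exceptional probabilities, with (7), sum to at most $1/20+3m\beta\le1/10$. Averaging over $\xi$ proves the theorem, with $\omega_d=(4d\log d)^{1/m}$. ∎
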